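\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Approximating the Earth Mover's Distance between sets of simplices without additive error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ and $S$ be sets of weighted simplices in $\R^d$ of equal total weight, where $d$ is fixed. We give a deterministic algorithm that constructs a transport plan between $P$ and $S$ of cost at most $1+\eps$ times their Earth Mover's Distance. Its running time on a real RAM is polynomial in the number of simplices and in $1/\eps$, and depends on nothing else. The simplices may have any mix of dimensions, shapes and weights, and may intersect.

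When both sets are continuous, the previous algorithms have an additive error, already for line segments in the plane. For triangles and simplices, their running time also grows with the longest edge. Van Kreveld, Staals, Vaxman and Vermeulen asked whether either drawback can be removed. We remove both.
\end{abstract}

\section{Introduction}
The earth mover's distance (EMD) compares two shapes by the amount of work needed to turn one into the other. If the shapes carry mass distributions $\mu$ and $\nu$ of equal total mass, it is
\[
W(\mu,\nu)=\min_\eta\int|x-y|\dd\eta(x,y),
\]
where $\eta$ ranges over all \emph{transport plans}, that is, measures on pairs of points with marginals $\mu$ and $\nu$.

Van Kreveld, Staals, Vaxman and Vermeulen~\cite{KSVV} gave approximation algorithms for the case where the mass is spread over sets $P$ and $S$ of $n$ and $m$ points, segments, triangles or simplices. Their results have two limitations. Unless one set consists of points, the plan may exceed $1+\eps$ times the optimum by an additive term, so there is no bound on the approximation ratio for similar shapes. Also, for triangles and simplices the running time depends on the longest edge length $\Delta$ after scaling to unit volume, which is unbounded for thin objects. Their main open question is whether either limitation can be avoided.

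We avoid both, in every fixed dimension and for every combination of objects (Theorem~\ref{thm:main}). Our algorithm returns an explicit plan with exactly the required marginals and cost at most $(1+\eps)W(\mu,\nu)$. It is deterministic, and allows an arbitrary weight on each object. Table~\ref{tab} compares the results. The degree of our polynomial is large, even in the plane, so the algorithms of~\cite{KSVV} remain faster when $\Delta$ is moderate and an additive error is acceptable.

\begin{table}[b]
\centering
\begin{tabular}{llll}
\toprule
Objects & Running time & Additive term & Source\\
\midrule
Segments to segments & $\tilde O(nm/\eps^{O(1)})$ & $O(\eps/nm)$ & \cite{KSVV}\\
Triangles to triangles & $\tilde O(\sqrt{nm}\,\Delta(n+m)/\eps^{O(1)})$ & $O(\eps/\sqrt{nm})$ & \cite{KSVV}\\
Simplices to simplices & $\tilde O((nm)^{1/d}\Delta^d(n+m)/\eps^{O(d)})$ & $O(\eps/(nm)^{1/d})$ & \cite{KSVV}\\
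Any of these, or a mix & $(n+m)^{2^{O(d)}}/\eps^{O(d)}$ & none & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{$(1+\eps)$-approximations between two continuous sets, for fixed $d$. The $\tilde O$ hides logarithmic factors.}
\label{tab}
\end{table}

Cutting the objects into smaller pieces and treating these as points cannot give such a result. Take the two long sides of a $1\times h$ rectangle, whose EMD is $h$. Spreading a mass $x$ evenly between two pieces costs at least $x^2/4$. A plan made of $k$ such moves therefore costs at least $1/(4k)$, however small $h$ is. Matching nearby mass greedily handles this example, but can lose a constant factor in general.

We instead parametrise space by a grid of unit cubes, so that small changes to the parameters hardly stretch \emph{any} distance (Section~\ref{sec:chart}). This gives a point instance that approximates the EMD within a polynomial factor (Section~\ref{sec:coarse}). We then find a plan that satisfies only finitely many marginal constraints, and smooth it by perturbing both ends of each move together. The small fraction of the mass that this misses is moved using the point instance (Section~\ref{sec:fine}).

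\section{Related work}
For weighted points in fixed dimension, near-linear approximation schemes were given by Khesin, Nikolov and Paramonov~\cite{KNP} and by Fox and Lu~\cite{FL22}, who later gave a deterministic one~\cite{FL23}. Agarwal, Raghvendra, Shirzadian and Yao~\cite{ARSY} compute a $(1+\eps)$-approximate plan between $n$ points and a continuous distribution in $O(n\eps^{-3d-2}(\log^5n\log\log n+Q))$ time, where $Q$ is the time to find the mass in a box. As $Q=O(m)$ for $m$ simplices, this already removes $\Delta$ when one set consists of points. For two continuous sets we know of no earlier polynomial-time scheme with a purely relative error.

Alfonsi, Coyaud, Ehrlacher and Lombardi~\cite{ACEL} study the relaxation of the marginal constraints to finitely many test functions; see also De Pascale, Nenna and Pinheiro~\cite{DNP}. Neufeld and Xiang~\cite{NX} turn solutions of such relaxations into feasible plans, with an additive error. Our relaxed plans are of this type. What is new is a choice of test functions, and a way of restoring the marginals, for which the error is relative.

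We borrow several other ideas. Our parametrisation is a cylindrical decomposition~\cite{BPR} by ordered Lipschitz graphs, in the spirit of Valette's Lipschitz triangulations~\cite{Val}. Smoothing and coordinatewise affine interpolation are used to approximate Lipschitz functions in Banach space theory~\cite{LP,PS}. Routing a small residual with a crude algorithm is central to Sherman's preconditioning framework~\cite{She}. Scaling down a nearly feasible plan and then completing it is used by Altschuler, Weed and Rigollet~\cite{AWR}. The iteration in Lemma~\ref{lem:solve} is the perceptron proof of the approximate Carath\'eodory theorem~\cite{Nov,BHR}.

\section{Preliminaries}
An \emph{object} is a $k$-dimensional simplex in $\R^d$, for some $0\le k\le d$, with a positive weight spread uniformly over it. The sets $P$ and $S$ contain $N=n+m$ objects together, and each has total weight one. They define probability measures $\mu$ and $\nu$. We write $\OPT=W(\mu,\nu)$, and $|\eta|$ for the cost of a plan $\eta$. Constant factors hidden by $O(\cdot)$ depend only on $d$.

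We use Kantorovich--Rubinstein duality~\cite{Vil}: for compactly supported measures $\xi,\xi'$ of equal mass,
\[
W(\xi,\xi')=\|\xi-\xi'\|,\qquad\text{where}\quad
\|\zeta\|=\sup\Big\{\int f\dd\zeta : f\text{ is $1$-Lipschitz}\Big\}.
\]
Thus $W$ depends only on the difference of its arguments, and is subadditive in that difference.

We work on a real RAM that performs arithmetic and comparisons, and finds the real roots of a polynomial of bounded degree, in constant time. In this model, a continuous function on a compact set can be minimised in constant time if both are semi-algebraic of constant description complexity~\cite{BPR}. An optimal plan between finite weighted sets can be found in time polynomial in their cardinality, for any real weights and costs~\cite{Orl}.

Our output is a list of \emph{strands}. A strand consists of a mass, a box in $[0,1]^d$, and two semi-algebraic maps $A,A'$ of constant description complexity from the box to $\R^d$. It moves its mass from $A(u)$ to $A'(u)$, with $u$ uniformly distributed in the box.

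\section{Simplices to cubes}\label{sec:chart}
We construct a map $X$ from a box $\Omega$, tiled by unit cubes, onto a region that contains all objects.

Let $H_d$ be a set of $O(N)$ hyperplanes such that each object is an intersection of members of $H_d$ and closed halfspaces bounded by members of $H_d$. Let $r_0$ exceed the norm of every vertex, and let $E_d=\R^d$. For $j=d,\dots,1$, given a set $H_j$ of $q$ hyperplanes in a $j$-dimensional subspace $E_j$, do the following.
\begin{enumerate}
\item Choose a unit vector $e_j\in E_j$ with $|\langle e_j,a\rangle|\ge 1/(2j(q+1))$ for the unit normal $a$ of each member of $H_j$. Let $E_{j-1}$ be the orthogonal complement of $e_j$ in $E_j$.
\item Add the hyperplanes $\langle x,e_j\rangle=\pm r_0$ to $H_j$. Each member of $H_j$ is the graph of an affine function $\ell$ on $E_{j-1}$, and we identify it with that function.
\item Let $H_{j-1}$ consist of the hyperplanes $\{\ell=\ell'\}$, for all $\ell,\ell'\in H_j$ with $\ell-\ell'$ not constant.
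\end{enumerate}
For the first step, search the grid $\{1,\dots,q+1\}^j$ in an orthonormal basis of $E_j$. A unit normal $a$ has a coordinate of absolute value at least $1/\sqrt j$. Each grid line in that direction has at most one point $v$ with $|\langle v,a\rangle|<1/(2\sqrt j)$. So each normal excludes at most a fraction $1/(q+1)$ of the grid, and some $v$ remains. As $|v|\le\sqrt j(q+1)$, we can take $e_j=v/|v|$.

From now on we use the coordinates $x_j=\langle x,e_j\rangle$, and write $x_{<j}=(x_1,\dots,x_{j-1})$. We have $|H_j|=O(N^{2^{d-j}})$, and all the functions $\ell$ are $L$-Lipschitz for a known $L=O(N^{2^{d-1}})$. Set
\[
L'=(L+1)^{d-1},\qquad K=d(L+1)^d=N^{2^{O(d)}}.
\]
Let the \emph{levels} $\ell_{j,0}(y)\le\dots\le\ell_{j,n_j}(y)$ be the sorted values of the members of $H_j$ at $y$. Each level is $L$-Lipschitz. For integers $0\le i<n_j$ and $t\in[0,1]$, put
\[
\Lambda_j(i+t,y)=(1-t)\,\ell_{j,i}(y)+t\,\ell_{j,i+1}(y).
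\]
This function is continuous, non-decreasing in its first argument and $L$-Lipschitz in its second. Let $\Omega=\prod_j[0,n_j]$, and define $X\colon\Omega\to\R^d$ one coordinate at a time by
\[
X_j(s)=\Lambda_j(s_j,X_{<j}(s)).
\]
Note that $X_j$ depends only on $s_1,\dots,s_j$.

We measure distances in $\Omega$ by the pseudometric $\rho(s,s')=|X(s)-X(s')|$. A plan on $\Omega$ maps to a plan of the same cost in $\R^d$. Conversely, a plan between the images of two measures lifts to $\Omega$ by conditioning on $X$. So $X$ preserves $W$, and duality holds on $\Omega$ as well.

A \emph{face} of $\Omega$ is a product of $d$ factors, each an integer or an open interval between consecutive integers. A \emph{cube} is the closure of a $d$-dimensional face. When working in a single cube, we translate it to $[0,1]^d$. A function is \emph{multi-affine} if it is affine in each variable separately.

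\begin{lemma}\label{lem:chart}
On each face, the order of the values $\ell(X_{<j})$ for $\ell\in H_j$ is constant, including ties, and each function $X_j-\ell(X_{<j})$ has constant sign in $\{-,0,+\}$. On each cube, $X$ is multi-affine, $w_j=\partial X_j/\partial s_j$ is a non-negative multi-affine function of $s_{<j}$, and $|\partial X/\partial s_j|\le L'w_j$.
\end{lemma}
\begin{proof}
We use induction on $j$. A difference of two members of $H_j$ is either constant or a multiple of $x_{j-1}-\ell''(x_{<j-1})$ for some $\ell''\in H_{j-1}$. In both cases its sign is constant on the image of a face, so the order is constant. Hence each level agrees with one fixed affine function on that image. Moreover, $X_j$ either equals one level throughout the face, or lies strictly between two consecutive levels throughout the face. This proves the claim about signs.

It follows inductively that $X_j$ and $w_j=\ell_{j,i+1}(X_{<j})-\ell_{j,i}(X_{<j})$ are multi-affine in the interior of a cube, and by continuity on all of it. Finally, changing only $s_j$ leaves $X_{<j}$ fixed, and each later coordinate of $X$ changes by at most $L$ times the displacement in the coordinates before it. So $X$ moves at most $(L+1)^{d-j}\le L'$ times as far as $X_j$.
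\end{proof}

For a set $Z$ with $\{0,1\}\subseteq Z\subseteq[0,1]$, let $\Omega_Z$ be the set of points of $\Omega$ all of whose coordinates have fractional part in $Z$. Lipschitz bounds on $\Omega_Z$ can be checked one axis at a time:

\begin{lemma}\label{lem:axis}
Let $f$ map $\Omega_Z$ to a normed space. Suppose that $|f(a)-f(b)|\le cL'|X_j(a)-X_j(b)|$ whenever $a$ and $b$ lie in a common cube and differ only in coordinate $j$. Then $|f(s)-f(s')|\le cK\rho(s,s')$ for all $s,s'\in\Omega_Z$.
\end{lemma}
\begin{proof}
Since $X_j$ is monotone in $s_j$, cutting at the integers extends the hypothesis to all $a,b\in\Omega_Z$ that differ only in coordinate $j$. Let $s^j=(s'_1,\dots,s'_j,s_{j+1},\dots,s_d)$. Then $X_j(s^j)=X_j(s')$, while $X_j(s^{j-1})=\Lambda_j(s_j,X_{<j}(s'))$ is within $L\rho(s,s')$ of $X_j(s)$. Hence $|f(s^j)-f(s^{j-1})|\le cL'(L+1)\rho(s,s')$. Now sum over $j$.
\end{proof}

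Call a random map $\phi\colon Z\to[0,1]$ \emph{$\alpha$-gentle} if it always fixes $0$ and $1$, and
\[
\E\,|\phi(a)-\phi(b)-(a-b)|\le\alpha|a-b|\qquad\text{for all }a,b\in Z.
\]
We extend such a map by $\phi(i+t)=i+\phi(t)$ for integers $i$. The \emph{product} of $\phi_1,\dots,\phi_d$ is the random map $\Phi s=(\phi_1(s_1),\dots,\phi_d(s_d))$ from $\Omega_Z$ to $\Omega$, with the $\phi_j$ drawn independently.

For a measure $\xi$, let $\Phi\xi$ be its image under $\Phi$, averaged over $\Phi$. For a plan $\gamma$ between $\xi$ and $\xi'$, let $\Phi\gamma$ be the averaged image under $(s,s')\mapsto(\Phi s,\Phi s')$, with the \emph{same} $\Phi$ at both ends. This is a plan between $\Phi\xi$ and $\Phi\xi'$. The next lemma bounds its cost, however thin the images of the cubes are.

\begin{lemma}\label{lem:gentle}
If $\Phi$ is a product of $\alpha$-gentle maps on $Z$, then for all $s,s'\in\Omega_Z$,
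\[
\E\,\rho(\Phi s,\Phi s')\le\big(1+K((1+\alpha)^d-1)\big)\,\rho(s,s').
\]
\end{lemma}
\begin{proof}
Let $c=(1+\alpha)^d-1$. Consider $f(s)=X(\Phi s)-X(s)$ as an element of the space of random vectors with norm $\E|\cdot|$. By the triangle inequality, it suffices to verify the hypothesis of Lemma~\ref{lem:axis} for $f$.

Let $a$ and $b$ lie in one cube and differ only in coordinate $j$. As $X$ is multi-affine,
\begin{equation}\label{eq:edge}
X(a)-X(b)=\sum_e(a_j-b_j)\,\lambda_e(a)\,D_e.
\end{equation}
Here $e$ ranges over the edges of the cube in direction $j$, the vector $D_e$ is the value of $\partial X/\partial s_j$ on $e$, and $\lambda_e(a)$ is a product with one factor $a_i$ or $1-a_i$ for each $i\ne j$. The points $\Phi a$ and $\Phi b$ lie in the same cube and differ only in coordinate $j$, so \eqref{eq:edge} also holds for them.

Each of the $d$ factors of $(a_j-b_j)\lambda_e(a)$ is a difference of two elements of $Z$. Applying $\Phi$ changes these factors independently, each by at most $\alpha$ times its absolute value in expectation. Expanding the product, its expected absolute change is at most $c|a_j-b_j|\lambda_e(a)$. By Lemma~\ref{lem:chart},
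\[
\E|f(a)-f(b)|\le c|a_j-b_j|\sum_e\lambda_e(a)L'w_j(e)=cL'|a_j-b_j|\,w_j(a)=cL'|X_j(a)-X_j(b)|.\qedhere
\]
\end{proof}

\section{Simplices to points}\label{sec:coarse}
We now encode $\mu$ and $\nu$ exactly by a constant number of weighted points per cube. Let $Z_0=\{0,\frac1{d+2},\frac2{d+2},\dots,1\}$ and $\Omega_0=\Omega_{Z_0}$. A \emph{profile} is a family $\theta=(\theta_z)_{z\in Z_0}$ of probability measures on $[0,1]$ in which $\theta_0$ and $\theta_1$ are the point masses at $0$ and $1$.

We regard a profile as a random map: draw $u$ uniformly from $[0,1]$, and send each $z$ to the $u$-quantile of $\theta_z$. Distinct points of $Z_0$ are at least $1/(d+2)$ apart, so every profile is $(d+3)$-gentle. By Lemma~\ref{lem:gentle}, any product $\Phi$ of profiles and any plan $\gamma$ on $\Omega_0$ satisfy
\begin{equation}\label{eq:profile}
|\Phi\gamma|\le O(K)\,|\gamma|.
\end{equation}
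Let $\beta$ be the profile in which $\beta_z$, for $z=\frac{k+1}{d+2}$ and $0\le k\le d$, has density
\[
b_z(t)=(d+1)\binom dk t^k(1-t)^{d-k}\le d+1.
\]
Let $B$ be the product of $d$ copies of $\beta$.

\begin{lemma}\label{lem:encode}
In $N^{2^{O(d)}}$ time we can compute probability measures $\mu_0,\nu_0$ on $\Omega_0$ such that $X$ maps $B\mu_0$ to $\mu$ and $B\nu_0$ to $\nu$.
\end{lemma}
\begin{proof}
Call $s\in\Omega$ \emph{proper} if each $s_j$ is the smallest $t$ with $\Lambda_j(t,X_{<j}(s))=X_j(s)$. Every $x$ with $|x|\le r_0$ has exactly one proper preimage, found one coordinate at a time. Being proper means that, for each $j$, either $s_j=0$ or the levels $\lceil s_j\rceil-1$ and $\lceil s_j\rceil$ differ at $X_{<j}(s)$. By Lemma~\ref{lem:chart}, this depends only on the face containing $s$. So does membership of $X(s)$ in a given object. Each object is therefore a disjoint union of images of proper faces.

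Let $F$ be such a face, and let $J$ index its open factors. On $X(F)$, each $x_j$ with $j\notin J$ is an affine function of the earlier coordinates. So $X(F)$ lies in a flat that is parametrised affinely by $(x_j)_{j\in J}$. The map $(s_j)_{j\in J}\mapsto(X_j)_{j\in J}$ is injective, and its Jacobian matrix is triangular with positive diagonal entries $w_j$. Hence the $|J|$-dimensional volume on $X(F)$ is the image of a constant multiple of the density $\prod_{j\in J}w_j$ on $F$. For a $k$-dimensional object, only the faces with $|J|=k$ carry mass.

In local coordinates $(t_i)_{i\in J}$, each $w_j$ interpolates its non-negative values at the corners of $F$. It is thus a non-negative combination of products with one factor $t_i$ or $1-t_i$ for each $i\in J$. Multiply these expressions together, and multiply by $\prod_{i\in J}(t_i+(1-t_i))^{d-|J|}=1$. This writes the density as a non-negative combination of terms $\prod_{i\in J}t_i^{k_i}(1-t_i)^{d-k_i}$. Each term is a multiple of the density of $Bz$ for a point $z\in F\cap\Omega_0$. Adding up the coefficients over all objects of $P$, or of $S$, gives $\mu_0$ and $\nu_0$.

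There are $O(N^{2^d})$ faces. After sorting each $H_j$ at the centre of a face, the work for that face is constant per object.
\end{proof}

Let $\gamma_0$ be an optimal plan between $\mu_0$ and $\nu_0$, and let $U_0=|\gamma_0|$. By~\eqref{eq:profile}, $\OPT\le O(K)U_0$. The reverse bound is what lets us charge errors to $\OPT$, even when $\mu$ and $\nu$ nearly cancel.

\begin{lemma}\label{lem:lower}
$U_0\le O(K)\,\OPT$.
\end{lemma}
\begin{proof}
Suppose a polynomial of degree at most $d+2$ has integral zero against all $d+3$ measures $\beta_z$. Then it equals $t(1-t)r(t)$ with $\deg r\le d$. The densities $b_z$ span the polynomials of degree at most $d$, so $\int_0^1t(1-t)r^2\dd t=0$, and $r=0$. Consequently there are unique polynomials $q_z$, for $z\in Z_0$, of degree at most $d+2$ such that $\int q_z\dd\beta_{z'}$ is $1$ if $z=z'$ and $0$ otherwise. They depend only on $d$. They satisfy $\sum_zq_z=1$, as well as $q_z(0)=0$ for $z\ne0$ and $q_z(1)=0$ for $z\ne1$.

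For every affine $w$ that is non-negative on $[0,1]$, we have
\begin{equation}\label{eq:weight}
\sum_z|q_z(t)|\,w(z)\le O(1)\,w(t)\qquad(0\le t\le1).
\end{equation}
Indeed, the zeros of the $q_z$ give this for $w(t)=t$ and $w(t)=1-t$, and any other $w$ is a non-negative combination of these two.

Let $f$ be $1$-Lipschitz for $\rho$. On each cube, define
\[
g(t)=\sum_{z\in Z_0^d}f(z)\prod_iq_{z_i}(t_i).
\]
On a closed face of the cube only the points $z$ of that face contribute, so $g$ is well defined on $\Omega$. By construction, $\E\,g(Bz)=f(z)$ for all $z\in\Omega_0$.

Fix $j$, and let $\bar z$ be $z$ with its $j$th coordinate set to zero. The derivatives $q'_z$ sum to zero, so
\[
\frac{\partial g}{\partial t_j}(t)=\sum_z\big(f(z)-f(\bar z)\big)\,q'_{z_j}(t_j)\prod_{i\ne j}q_{z_i}(t_i).
\]
By Lemma~\ref{lem:chart}, $|f(z)-f(\bar z)|\le L'w_j(z)$. Applying \eqref{eq:weight} in each coordinate $i\ne j$ gives $|\partial g/\partial t_j|\le O(L')\,w_j(t)$. By Lemma~\ref{lem:axis}, $g$ is $O(K)$-Lipschitz for $\rho$. Therefore
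\[
\int f\dd(\mu_0-\nu_0)=\int g\dd(B\mu_0-B\nu_0)\le O(K)\,\OPT.
\]
Taking the supremum over $f$ proves the lemma.
\end{proof}

\section{Simplices to simplices}\label{sec:fine}
We now improve the polynomial factor to $1+\eps$. Let $\delta\le\min\{1/K^2,1/(4d+3)\}$ be the reciprocal of a positive integer. We work at three scales in each coordinate: we remove mass within $\delta$ of the ends of each open unit interval, smooth over a length $\delta^2$, and impose constraints on a grid of step $\delta^3$.

Let $Z_1=\{0,1\}\cup[\delta,1-\delta]$ and $\Omega_1=\Omega_{Z_1}$. Let $\Gamma=\Omega_1\cap\delta^3\mathbb Z^d$ and $G=|\Gamma|$. We define two random maps on $Z_1$. Both fix $0$ and $1$, and each is driven by a single uniform $u\in[0,1]$. Write $t\in[\delta,1-\delta]$ as $t=(i+x)\delta^3$, with $i$ an integer and $0\le x<1$.
\begin{itemize}
\item The \emph{rounding} $r(t)$ is $i\delta^3$ if $u\le1-x$, and $(i+1)\delta^3$ otherwise.
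\item Let $\kappa_t$ be the distribution of $r(t)$ plus an independent uniform number in $[0,\delta^2]$. The \emph{smoothing} $\sigma(t)$ is the $u$-quantile of $\kappa_t$.
\end{itemize}
Note that $|\sigma(t)-t|\le2\delta^2$, so $\sigma(t)\in(0,1)$. Let $R$ be the product of $d$ copies of $r$, and let $Q$ be the product of $d$ copies of $\sigma$. The map $R$ takes values in $\Gamma$ and fixes every point of $\Gamma$.

\begin{lemma}\label{lem:smooth}
Every plan $\gamma$ on $\Omega_1$ satisfies $|R\gamma|\le O(K)|\gamma|$ and $|Q\gamma|\le(1+O(K\delta))|\gamma|$. Every measure $\xi$ on $\Omega_1$ satisfies $Q\xi=Q(R\xi)$.
\end{lemma}
\begin{proof}
The map $r$ is non-decreasing and $\E\,r(t)=t$. So $\E|r(a)-r(b)|=|a-b|$, and $r$ is $2$-gentle.

We claim that $\sigma$ is $4\delta$-gentle. At any $y\in[(i+1)\delta^3,\,i\delta^3+\delta^2]$, the distribution function of $\kappa_t$ equals $(y-t)/\delta^2$. Hence $\sigma(t)=t+\delta^2u$ whenever $u\in[\delta,1-\delta]$. For $a<b$ in $[\delta,1-\delta]$, let $D=\sigma(b)-\sigma(a)-(b-a)$. We have just seen that $D\ne0$ with probability at most $2\delta$. Since $\kappa_b$ stochastically dominates $\kappa_a$, we have $D\ge-(b-a)$. Since $\E\,\sigma(t)=t+\delta^2/2$, we have $\E D=0$. Thus
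\[
\E|D|=2\,\E\max(-D,0)\le4\delta(b-a).
\]
If instead $a\in\{0,1\}$ and $b\in[\delta,1-\delta]$, then $|D|\le2\delta^2\le2\delta|a-b|$. If $a,b\in\{0,1\}$, then $D=0$. This proves the claim, and Lemma~\ref{lem:gentle} gives both cost bounds.

Finally, $\kappa_t=(1-x)\kappa_{i\delta^3}+x\kappa_{(i+1)\delta^3}$. Taking the product over the coordinates and integrating against $\xi$ gives $Q\xi=Q(R\xi)$.
\end{proof}

Next we modify the profile $\beta$. For $0<z<1$, let $\beta^-_z$ be $\beta_z$ conditioned on $[\delta,1-\delta]$, and let $\beta_z^+=\int\kappa_t\dd\beta_z^-(t)$ be its smoothed version. For each sign, let $\mu^\pm$ and $\nu^\pm$ be the results of applying the product of $d$ copies of $\beta^\pm$ to $\mu_0$ and $\nu_0$. Then $\mu^-$ and $\nu^-$ are measures on $\Omega_1$, with $Q\mu^-=\mu^+$ and $Q\nu^-=\nu^+$. Set $p=(4d+2)\delta<1$ and $\lambda=(1-p)^d$.

\begin{lemma}\label{lem:rest}
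For each sign, the measures $B\mu_0-\lambda\mu^\pm$ and $B\nu_0-\lambda\nu^\pm$ are non-negative, and there is a plan $\pi^\pm$ between them of cost $O(K\delta)U_0$.
\end{lemma}
\begin{proof}
We first show that $(1-p)\beta_z^\pm\le\beta_z$ for $0<z<1$. As $b_z\le d+1$, the interval $[\delta,1-\delta]$ has $\beta_z$-measure at least $1-2(d+1)\delta$. This settles the case of $\beta^-_z$.

Let $k_t$ be the density of $\kappa_t$. If $k_t(y)>0$, then $|y-t|\le2\delta^2\le2\delta\min(t,1-t)$, so $b_z(y)\ge(1-2\delta)^db_z(t)$. Also, $\int_\delta^{1-\delta}k_t(y)\dd t\le1$ for almost every $y$. To see this, note that at most $1/\delta$ grid points lie in $(y-\delta^2,y]$, that each receives Lebesgue mass at most $\delta^3$ from the rounding, and that this mass is spread with density $1/\delta^2$. So the density of $\beta_z^+$ at $y$ is at most
\[
\frac{b_z(y)}{(1-2(d+1)\delta)(1-2\delta)^d}\le\frac{b_z(y)}{1-p}.
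\]

We can therefore write $\beta=(1-p)\beta^\pm+p\,\theta^\pm$ for a profile $\theta^\pm$. For $I\subseteq\{1,\dots,d\}$, let $\Phi_I$ be the product that uses $\theta^\pm$ in the coordinates in $I$ and $\beta^\pm$ in the others. With $c_I=p^{|I|}(1-p)^{d-|I|}$, we get $B\mu_0=\sum_Ic_I\Phi_I\mu_0$, and the term for $I=\emptyset$ is $\lambda\mu^\pm$. The same holds for $\nu_0$. Hence
\[
\pi^\pm=\sum_{I\ne\emptyset}c_I\,\Phi_I\gamma_0
\]
has the required marginals. Its coefficients sum to $1-\lambda\le dp=O(\delta)$, so \eqref{eq:profile} bounds its cost.
\end{proof}

Let $\mu_1=R\mu^-$ and $\nu_1=R\nu^-$; these are weight vectors on $\Gamma$. A \emph{relaxed plan} is a measure on $\Omega_1\times\Omega_1$ whose marginals $\xi,\xi'$ satisfy the $2G$ linear constraints
\[
R\xi=\mu_1,\qquad R\xi'=\nu_1.
\]
Its endpoints need not lie on the grid, so it can make moves much shorter than a grid step. Let $V$ be the infimum of the costs of relaxed plans. Given a relaxed plan $\gamma$, our algorithm outputs the image $\eta$ of $\lambda Q\gamma+\pi^+$ under $(s,s')\mapsto(X(s),X(s'))$.

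\begin{theorem}\label{thm:approx}
If $|\gamma|\le(1+\delta)V$, then $\eta$ is a transport plan between $\mu$ and $\nu$ with $|\eta|\le(1+O(K^2\delta))\,\OPT$.
\end{theorem}
\begin{proof}
Let $\xi$ be the first marginal of $\gamma$. By Lemma~\ref{lem:smooth}, $Q\xi=Q(R\xi)=Q(R\mu^-)=Q\mu^-=\mu^+$. So the first marginal of $\lambda Q\gamma+\pi^+$ is $B\mu_0$, and likewise the second is $B\nu_0$. By Lemma~\ref{lem:encode}, $\eta$ has marginals $\mu$ and $\nu$. Lemmas~\ref{lem:smooth} and~\ref{lem:rest} give
\begin{equation}\label{eq:cost}
|\eta|\le(1+O(K\delta))\,\lambda|\gamma|+O(K\delta)\,U_0.
\end{equation}
Every plan between $\mu^-$ and $\nu^-$ is a relaxed plan. Moreover, $\lambda(\mu^--\nu^-)$ equals $B\mu_0-B\nu_0$ minus the difference of the marginals of $\pi^-$. By duality,
\[
\lambda V\le\|\lambda(\mu^--\nu^-)\|\le\OPT+|\pi^-|\le\OPT+O(K\delta)\,U_0.
\]
By Lemma~\ref{lem:lower} and $K^2\delta\le1$, the right-hand side of \eqref{eq:cost} is now at most $(1+O(K^2\delta))\,\OPT$.
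\end{proof}

\subsection{Running time analysis}
It remains to find $\gamma$. This is a linear program with infinitely many variables and real coefficients, and a general solver would make the running time depend on the magnitudes in the input. We therefore rescale the program so that an elementary iteration solves it.

\begin{lemma}\label{lem:solve}
A finitely supported relaxed plan of cost at most $(1+\delta)V$ can be computed in time polynomial in $G$, $K$ and $1/\delta$. The degree of the polynomial does not depend on $d$.
\end{lemma}
\begin{proof}
Compute an optimal plan between $\mu_1$ and $\nu_1$, and let $U_1$ be its cost. It is a relaxed plan, because $R$ fixes $\Gamma$. Conversely, $R$ turns any relaxed plan into a plan between $\mu_1$ and $\nu_1$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:U1}
V\le U_1\le O(K)\,V.
\end{equation}
If $U_1=0$ we are done, so assume $U_1>0$. Let $\tau$ be the reciprocal of a positive integer, to be chosen later.

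\emph{Measuring residuals.} Take a minimum spanning tree of $(\Gamma,\rho)$ and root it. For $\zeta\in\R^\Gamma$ with sum zero, let $T\zeta$ be the vector with one entry per tree edge: the length of the edge times the sum of $\zeta$ over the subtree below it. Then
\begin{equation}\label{eq:tree}
\|\zeta\|\le|T\zeta|_1\le G\,\|\zeta\|,
\end{equation}
where $|\cdot|_1$ is the sum of the absolute values of the entries. Indeed, $|T\zeta|_1$ is the optimal cost of routing $\zeta$ along the tree. The tree path between $v$ and $v'$ has fewer than $G$ edges, each of length at most $\rho(v,v')$, so its length lies between $\rho(v,v')$ and $G\rho(v,v')$.

\emph{Rescaling.} Let $\psi(s)\in\R^\Gamma$ be the distribution of $Rs$. It is multi-affine on each cell of the $\delta^3$-grid in $\Omega_1$, and its support is the vertex set of the smallest closed cell containing $s$. Call $(s,s')$ \emph{admissible} if $\psi(s)$ is supported in the support of $\mu_1$, and $\psi(s')$ in that of $\nu_1$. Every relaxed plan is concentrated on admissible pairs, and these form a union of $O(G^2)$ products of two closed cells. For an admissible pair, define
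\[
Y(s,s')=\left(\Big(\frac{\psi_v(s)}{\mu_1(v)}\Big)_{\mu_1(v)>0},\ \Big(\frac{\psi_v(s')}{\nu_1(v)}\Big)_{\nu_1(v)>0},\ \frac{T(\psi(s)-\psi(s'))}{U_1},\ \frac{\rho(s,s')}{U_1}\right).
\]
Let $\omega(s,s')>0$ be the sum of the entries in the first, second and fourth blocks. Lemma~\ref{lem:smooth}, applied to a single pair, gives $\|\psi(s)-\psi(s')\|\le O(K)\rho(s,s')$. With \eqref{eq:tree}, this yields $|Y|\le O(GK)\,\omega$. So the compact set
\[
\mathcal Y=\{0\}\cup\{(2G+1)\,Y(s,s')/\omega(s,s') : (s,s')\text{ admissible}\}
\]
lies in a Euclidean ball of radius $D=O(G^2K)$ around the origin.

A relaxed plan $\gamma^*$ of cost $cU_1$, with $c\le1$, satisfies
\[
\int Y\dd\gamma^*=y(c):=\big(\mathbf 1,\ \mathbf 1,\ T(\mu_1-\nu_1)/U_1,\ c\big)
\qquad\text{and}\qquad\int\omega\dd\gamma^*\le2G+1.
\]
So if such a plan exists, $y(c)$ lies in the convex hull of $\mathcal Y$. The costs of relaxed plans form an interval that contains $U_1$ and has infimum $V$. Hence such a plan exists for some $c\in\{\tau,2\tau,\dots,1\}$ with $c\le V/U_1+\tau$.

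\emph{Iterating.} For each $c\in\{\tau,2\tau,\dots,1\}$, start from $h_0=0$ and perform $k=\lceil4D^2/\tau^2\rceil$ steps. In step $i$, choose $y_i\in\mathcal Y$ to minimise $\langle h_{i-1},y_i\rangle$, and set $h_i=h_{i-1}+y_i-y(c)$. If $y(c)$ is in the convex hull of $\mathcal Y$, then $\langle h_{i-1},y_i-y(c)\rangle\le0$, so $|h_i|^2\le|h_{i-1}|^2+4D^2$. In that case
\begin{equation}\label{eq:close}
\Big|\frac1k\sum_{i=1}^ky_i-y(c)\Big|=\frac{|h_k|}k\le\tau.
\end{equation}
Keep the smallest $c$ for which \eqref{eq:close} holds; it satisfies $c\le V/U_1+\tau$. The pairs $(s,s')$ that produced the $y_i$ give a measure $\gamma'$ on at most $k$ admissible pairs with $\int Y\dd\gamma'=\frac1k\sum_iy_i$.

Each step takes time polynomial in $G$. On a product of two cells, both $\langle h_{i-1},Y\rangle$ and $\omega$ are a polynomial of bounded degree in $2d$ variables plus a multiple of $\rho$, and $\rho^2$ is such a polynomial too. Once the coefficients are known, the ratio can be minimised in constant time.

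\emph{Repairing.} Let $\mu',\nu'$ be the results of applying $R$ to the marginals of $\gamma'$. They have equal total mass. Reading \eqref{eq:close} block by block, and using \eqref{eq:tree}, we get
\[
\mu'\le(1+\tau)\mu_1,\quad \nu'\le(1+\tau)\nu_1,\quad
\|(\mu_1-\nu_1)-(\mu'-\nu')\|\le G\tau U_1,\quad |\gamma'|\le V+2\tau U_1.
\]
So $\mu''=\mu_1-(1-\tau)\mu'$ and $\nu''=\nu_1-(1-\tau)\nu'$ are non-negative and have equal mass. Furthermore,
\[
\|\mu''-\nu''\|=\big\|\tau(\mu_1-\nu_1)+(1-\tau)\big((\mu_1-\nu_1)-(\mu'-\nu')\big)\big\|\le(G+1)\tau U_1.
\]
Compute an optimal plan $\gamma''$ between the weighted point sets $\mu''$ and $\nu''$. Then $(1-\tau)\gamma'+\gamma''$ is a relaxed plan of cost at most $V+(G+3)\tau U_1$. By \eqref{eq:U1}, this is at most $(1+\delta)V$ for a suitable $\tau=\Theta(\delta/(GK))$.
\end{proof}

Combining this lemma with Theorem~\ref{thm:approx} gives our main result.

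\begin{theorem}\label{thm:main}
Fix $d$, and let $0<\eps\le1$. Let $P$ and $S$ be sets of $n$ and $m$ weighted simplices of arbitrary dimensions in $\R^d$, with equal total weight, and let $\OPT$ be their earth mover's distance. A transport plan $\eta$ between $P$ and $S$, given as a list of strands, and a number $C$ with
\[
\OPT\le|\eta|\le C\le(1+\eps)\,\OPT
\]
can be computed deterministically in $(n+m)^{2^{O(d)}}\eps^{-O(d)}$ time. This bound does not depend on the coordinates or the weights.
\end{theorem}
\begin{proof}
Take $\delta=\Theta(\eps/K^2)$, small enough that the factor in Theorem~\ref{thm:approx} is at most $1+\eps$. Then $G=O(N^{2^d}\delta^{-3d})=N^{2^{O(d)}}\eps^{-3d}$. We construct $X$, $\mu_0$, $\nu_0$ and $\gamma_0$ in $N^{2^{O(d)}}$ time. The profiles $\beta^+,\theta^+$ and the vectors $\mu_1,\nu_1$ are obtained by integrating polynomials over grid intervals. Lemma~\ref{lem:solve} then provides $\gamma$. We let $C$ be the right-hand side of \eqref{eq:cost}, whose constants are explicit functions of $d$. The proof of Theorem~\ref{thm:approx} shows that $C\le(1+\eps)\OPT$.

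It remains to list the strands. The plan $\eta$ has one term for each pair in the support of $\gamma$, and $2^d-1$ terms for each pair in the support of $\gamma_0$. The term for a pair $(s,s')$ moves mass from $X(\Phi s)$ to $X(\Phi s')$, where $\Phi$ is $Q$ or some $\Phi_I$, driven by a uniform $u\in[0,1]^d$. The $j$th coordinates of $\Phi s$ and $\Phi s'$ are the $u_j$-quantiles of two known distributions. Each of these is a point mass, or has a density that is a polynomial of degree at most $d$ on each of $\delta^{-3}$ grid intervals. Cut the range of $u_j$ at the values that the two distribution functions take at grid points. This gives $O(\delta^{-3d})$ boxes. On each box, every quantile function is constant or the inverse of a polynomial of degree at most $d+1$, and $X$ is evaluated in a fixed cube at either end. So each box is a strand.
\end{proof}

Taking lengths, areas or volumes as weights answers the question of~\cite{KSVV}:

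\begin{corollary}
Let $P$ and $S$ be two sets of segments, of triangles, or of $d$-dimensional simplices in a space of fixed dimension, with equal total length, area or volume. A transport plan of cost at most $(1+\eps)\OPT$ can be constructed in time polynomial in $n$, $m$ and $1/\eps$, independently of $\Delta$.
\end{corollary}

\section{Conclusion}
The earth mover's distance between sets of simplices in fixed dimension has an approximation scheme with purely relative error, whose running time depends only on the number of objects and on $\eps$. The same proof works for any fixed norm with a semi-algebraic unit ball, such as $L_1$. The reason is that Lemma~\ref{lem:gentle} is proved by bounding the change in the vector $X(s)-X(s')$, so a change of norm only multiplies $K$ by a constant.

We have not tried to optimise the exponents, and we have not analysed the bit complexity. The exponent of $n+m$ is exponential in $d$ because of the cylindrical decomposition. It is open whether it can be made polynomial in $d$, and whether segments in the plane admit a relative approximation in the $\tilde O(nm/\eps^{O(1)})$ time that suffices with an additive term.

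\end{document}
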